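# Sharp Performance Bounds under Multiplicative LogNormal Noise: The Capacity of Pooled RT-PCR Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled testing identifies up to $s$ infected samples among $p$ by testing $n<p$ mixtures. An RT-PCR machine reports the viral load of each mixture up to multiplicative lognormal noise. Das et al. [1] bounded the error of the Lasso for a linearization of this model. We determine how many tests the model itself requires, for $s=p^{\theta+o(1)}$ with any $0<\theta<1$, at any noise level, and with arbitrary unknown viral loads. There is a sharp threshold $c^*s\ln p$. Above it, one round of tests and a polynomial-time decoder find every infected sample. Below it, no pooling matrix and no decoder can do so. The capacity of a test always exceeds one bit, but because high loads mask low ones it never exceeds $1.619\ldots$ bits. It tends to this constant as the noise vanishes. Quantitative readings therefore save at most about 38% of the tests needed by optimal binary group testing, and nothing when $\theta\ge0.41$. In contrast, a second round of tests makes the rate of almost exact recovery grow without bound as the noise vanishes.

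## 1. Introduction

During the COVID-19 pandemic, laboratories had to screen far more samples than they could test individually. The standard assay, RT-PCR, reports the number of amplification cycles needed to reach a fixed level of fluorescence. This number is affine in the logarithm of the viral load, so a Gaussian error in it becomes a multiplicative lognormal error in the load [2].

Dorfman's classical pooling scheme [3] takes two rounds and records only whether each pool is positive. Compressed sensing schemes such as Tapestry [2] take one round and use the measured loads. They rest on the premise that a quantitative reading is worth more than a binary one. For binary readings the optimum is known. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [4] proved that the threshold for one round is $c_{\rm bin}(\theta)\,s\ln p$ tests, where
$$c_{\rm bin}(\theta)=\max\Big\{\frac{1-\theta}{\ln2},\frac{\theta}{\ln^22}\Big\}.$$

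Much less is known for RT-PCR readings. Das, Ninan, Bhaskar and Rajwade [1] bound the $\ell_2$ error of the Lasso for Bernoulli pools and linearized noise. Their bounds scale with the total viral load, so they cannot certify that a weakly infected sample is found. Message passing has been studied numerically [5], and two-stage schemes appear in [6, 7, 8], the last two of which discuss masking by high loads. Tropical group testing [9, 10] replaces the noisy sum by a noiseless maximum, and [10] obtains sharp results for Bernoulli pools in some regimes. To our knowledge, the optimal number of tests for the lognormal model was not known.

In this paper we find that number, with a lower bound for all pooling matrices and a matching polynomial-time decoder. We evaluate it for precise machines. We then show that the resulting ceiling disappears if the loads have bounded range or a second round is allowed.

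Several ingredients come from earlier work. The spatially coupled design with a seed, and the final clean-up, follow [4]; see [11, 12] for noisy and threshold tests. In those papers all infected samples are alike. Constraints indexed by subsets of the infected samples are familiar from support recovery [13]. Spatial coupling for unknown channel gains appears in [14], and the device of shifting a stalled decoder by one position in [15]. Our lower bound uses information densities as in [13], and the disguised samples of [16, 4]. The main new tasks are to decode uniformly over loads on arbitrarily many scales, and to identify the worst loads.

## 2. Theory

### 2.1 Problem Formulation

Let $\boldsymbol x^*\in[0,\infty)^p$ be the vector of viral loads. Its support $S^*$ has at most $s=p^{\theta+o(1)}$ elements, where $\theta\in(0,1)$ is fixed. Nothing else is assumed about $\boldsymbol x^*$. A pooling matrix $\boldsymbol A\in\{0,1\}^{n\times p}$ yields the readings
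$$y_t=(\boldsymbol{Ax}^*)_t\,e^{\kappa W_t},\qquad t=1,\dots,n,$$
where the $W_t$ are independent standard Gaussians. This is the model of [1, 2] before linearization. The noise level $\kappa>0$ is fixed, and equals $\sigma\ln(1+q_a)$ in the notation of [1].

A *scheme* consists of a possibly random matrix and a decoder, which may depend on $p,s,\kappa$. "W.h.p." means with probability tending to one as $p\to\infty$, uniformly in $\boldsymbol x^*$. *Exact recovery* means that the output $\hat S$ equals $S^*$ w.h.p. *Almost exact recovery* means that for each fixed $\delta>0$, some scheme gives $|\hat S\triangle S^*|\le\delta s$ w.h.p.

All measures denoted by $\mu,\nu,\rho,\pi$ are finite and finitely supported on $(0,\infty)$, and $|\nu|$ is the total mass. We model the load of a random pool by $X_\nu=\sum_v vN_v$, where the $N_v$ are independent Poisson variables with means $\nu(\{v\})$. For independent $X_\nu,X_{\nu'},W$, put
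$$I(\nu\mid\nu')=\mathsf I\big(X_\nu;\,(X_\nu+X_{\nu'})e^{\kappa W}\bigm|X_{\nu'}\big),\qquad I(\nu)=I(\nu\mid0),$$
where $\mathsf I$ is mutual information in nats. Here $\nu$ describes the unknown part of the pool and $\nu'$ the known part.

A *profile* is a measure $\pi=\sum_\lambda\pi_\lambda\delta_\lambda$. It stands for $\pi_\lambda s\ln p$ pools of about $\lambda p/s$ samples each.

### 2.2 Estimation Methods

Fix a profile $\pi$, constants $\varepsilon\in(0,1/4]$ and $\beta,B>0$, and integers $J\ge2$ and $w\ge1$. Put $L=Jw$. A *layer* is a set of pools. A sample *joins* a layer by entering one of its pools, chosen uniformly and independently. We use three kinds of pools, all tested in one round.

- **Calibration pools.** Let $\ell=\lceil(\ln p)^{1/3}\rceil$. Assign the samples independently and uniformly to $s\ell$ *buckets*, and test each bucket $\ell$ times.
- **Coupled pools.** These form blocks $1,\dots,L$. For each $\lambda$ in the support of $\pi$, every block has $\lceil\lambda\pi_\lambda(\ln p)/w\rceil$ layers of $m_\lambda=\lceil s/(J\lambda)\rceil$ pools. Each bucket $b$ gets an independent uniform position $z(b)\in\{1,\dots,L\}$. Its samples join all layers of blocks $z(b),\dots,z(b)+w-1$, taken modulo $L$.
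- **Seed pools.** Buckets with $z(b)>L-w$ form the *seed*. Their samples also join $\lceil2\log_2p\rceil$ layers of $\lceil4s/J\rceil$ pools.

For large $p$ there are at most $(|\pi|+12/J)s\ln p$ pools.

The *nominal load* $v_b$ of a positive bucket is the geometric mean of its calibration readings. Put $\mu=s^{-1}\sum_b\delta_{v_b}$, summing over positive buckets, so that $|\mu|\le1$.

Given $\nu,\nu'$, let $P^v$ be the law of $\big(X_{\nu'},\,(v+X_\nu+X_{\nu'})e^{\kappa W}\big)$. Define
$$D(v;\nu\mid\nu')=\mathrm{KL}(P^v\|P^0),\qquad D_B(v;\nu\mid\nu')=\max_{|g|\le B}\Big\{\int g\,dP^v-\int(e^g-1)\,dP^0\Big\}.$$
The maximizer is the log-likelihood ratio clipped to $[-B,B]$. For $\nu\le\mu$, put
$$\mathcal D(v;\nu)=\int\lambda\,D\big(v;\lambda\nu\mid\lambda(\mu-\nu)\big)\,d\pi(\lambda),$$
and define $\mathcal D_B$ likewise. The decoder has three steps.

**Step 1 (seed).** In each positive seed bucket $b$, let $\hat\imath_b$ be the first sample that lies in no negative seed pool.

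**Step 2 (moving fronts).** Give every positive bucket a counter $f(b)=1$, its *front*, and call $b$ *active* while $f(b)\le L-w$. Perform $L+Lw$ iterations. In each, form the measures
$$\nu_j=\frac1{sw}\sum_b\#\big\{z\in\mathbb Z:\ j-w<z\le j,\ \ f(b)\le z\le L-w\big\}\,\delta_{v_b}.$$
Call an active bucket *eligible* if
$$\Sigma(b):=\frac1w\sum_{j=f(b)}^{f(b)+w-1}\mathcal D_B(v_b;\nu_j)\ \ge\ 1-\theta+2\varepsilon.$$
Let $\hat k_t=\sum_{b'}v_{b'}A_{t,\hat\imath_{b'}}$, summing over the buckets decoded before this iteration. Decode each eligible bucket with $f(b)=z(b)$ by choosing
$$\hat\imath_b\in\arg\max_{i\in b}\sum_{\text{coupled }t\ni i}g_t(\hat k_t,y_t).$$
For a pool $t$ in a $\lambda$-layer of block $j$, the function $g_t$ is the maximizer in $D_B(v_b;\lambda\nu_j\mid\lambda(\mu-\nu_j))$. Finally, add one to the front of every eligible bucket, whatever its position. The fronts therefore depend only on the nominal loads.

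**Step 3 (clean-up).** Start from $\hat S=\{\hat\imath_b\}$ and repeat the following $\lceil\log_2p\rceil$ times. Replace $\hat S$ by the set of samples $i$ that lie in at least $\frac\beta2\ln p$ positive coupled pools containing no member of $\hat S\setminus\{i\}$. At the end, for $i\in\hat S$, let $\hat x_i$ be the geometric mean of the readings of these pools. Set $\hat x_i=0$ for other $i$.

### 2.3 Conditions on the Pool Sizes

For $0<|\rho|\le1$ and $\lambda>0$, define
$$F_\rho(\lambda)=\frac{e^{-\lambda(1-|\rho|)}I(\lambda\rho)}{|\rho|},\qquad G(\lambda)=-\lambda\ln(1-e^{-\lambda}).$$
To interpret $F_\rho$, suppose that a fraction $|\rho|$ of the infections have loads described by $\rho$, and the rest are far stronger. A pool is informative about the weak infections only if it avoids the strong ones, which has probability $e^{-\lambda(1-|\rho|)}$. The function $G$ governs the chance that a weak infection is masked in all of its pools. This suggests two conditions on a profile:
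$$\text{Condition }\mathscr C1:\ \int F_\rho\,d\pi\ge1-\theta\ \text{ whenever }0<|\rho|\le1;\qquad\text{Condition }\mathscr C2:\ \int G\,d\pi\ge\theta.$$
Define the threshold and the capacity by
$$c^*(\theta,\kappa)=\inf\{|\pi|:\pi\text{ satisfies }\mathscr C1\text{ and }\mathscr C2\},\qquad C(\kappa)=\sup_{|\pi|=1}\inf_\rho\int F_\rho\,d\pi .$$
The infimum of $|\pi|$ under $\mathscr C1$ alone is $(1-\theta)/C(\kappa)$.

### 2.4 Performance Bounds

All proofs are in the Supplemental Material.

**Proposition 1. Recovery above the threshold.** *If $c>c^*(\theta,\kappa)$, the scheme of Section 2.2, with suitable constants, achieves exact recovery in polynomial time with at most $cs\ln p$ tests. Moreover, $\|\hat{\boldsymbol x}-\boldsymbol x^*\|_2=O_P\big((\ln p)^{-1/2}\big)\|\boldsymbol x^*\|_2$. If $c>(1-\theta)/C(\kappa)$, Steps 1 and 2 achieve almost exact recovery with at most $cs\ln p$ tests.*

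**Proposition 2. Failure below the threshold.** *Let $c<c^*(\theta,\kappa)$. There is a list of priors on $\boldsymbol x^*$, of length independent of $p$, each with i.i.d. coordinates and with $|S^*|\le s$ w.h.p., such that the following holds. For every pooling matrix with $n\le cs\ln p$, one of these priors gives $\mathbb P(\hat S=S^*)=o(1)$ for every decoder. The bound is uniform over matrices. If $c<(1-\theta)/C(\kappa)$, the same holds for the event $|\hat S\triangle S^*|\le\delta s$, for some fixed $\delta>0$.*

**Comments on Propositions 1 and 2:**

1. Averaging over the list shows that randomized schemes also have worst-case error probability bounded away from zero. So $c^*s\ln p$ is the threshold for exact recovery, and $s\ln(p/s)/C(\kappa)$ is the threshold for almost exact recovery.
2. Neither the design nor the decoder knows the range or the distribution of the loads.
3. Running time counts real arithmetic operations, including $\exp$ and $\ln$. The polynomial may depend on $\theta,\kappa,c$.

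Let $H(u)$ be the entropy of the Poisson law with mean $u$, and put
$$\Gamma=\min_{0<u\le1}\frac{e^uH(u)}u\approx3.0507,\qquad c_0(\theta)=\min_{\ln2\le\lambda\le1}\max\Big\{\frac{1-\theta}{\Gamma\lambda e^{-\lambda}},\frac\theta{G(\lambda)}\Big\}.$$

**Proposition 3. The value of a quantitative reading.** *For every $\kappa>0$,*
$$\ln2<C(\kappa)\le\Gamma/e,\qquad c_0(\theta)\le c^*(\theta,\kappa)\le c_{\rm bin}(\theta).$$
*As $\kappa\to0$, we have $C(\kappa)\to\Gamma/e$ and $c^*(\theta,\kappa)\to c_0(\theta)$.*

**Proposition 4. Bounded loads, or two rounds.** *There is an absolute constant $K>0$ such that almost exact recovery is possible in polynomial time with at most $s\ln(p/s)/C'$ tests in each of the following cases, provided $C'>0$.*

*(a) One round is used, the nonzero loads lie in a known interval $[v_0,Rv_0]$, and $C'=\frac12\ln\frac1{\kappa R}-K$.*

*(b) Two rounds are used, the loads are arbitrary, and $C'=\frac12\ln\frac1\kappa-K$.*

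**Comments on Propositions 3 and 4:**

1. The ceiling $\Gamma/e$ is about $1.1223$ nats, or $1.619$ bits. In the limiting worst case, about 44% of the infections share one weak load and the others are far stronger.
2. Since $G\le\ln^22$, we get $c^*(\theta,\kappa)=c_{\rm bin}(\theta)=\theta/\ln^22$ for every $\kappa$ once $\theta\ge\ln2/(1+\ln2)\approx0.409$.
3. For almost exact recovery, two rounds beat one by an unbounded factor as $\kappa\to0$. With noiseless binary tests and $\theta\le0.409$, extra rounds give no first-order gain [4].

## 3. Numerical Results

The minimum defining $\Gamma$ is attained at $u^*\approx0.440$. The table evaluates the formulas above; it involves no simulation.

| $\theta$ | $c_{\rm bin}(\theta)$ | $c_0(\theta)$ | best $\lambda$ | largest possible saving |
|---|---|---|---|---|
| 0.10 | 1.298 | 0.802 | 1 | 38.2% |
| 0.20 | 1.154 | 0.713 | 1 | 38.2% |
| 0.30 | 1.010 | 0.632 | 0.844 | 37.4% |
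| 0.35 | 0.938 | 0.728 | $\ln2$ | 22.3% |
| 0.50 | 1.041 | 1.041 | $\ln2$ | 0 |

**Discussion:** In the limit of small noise, one pool size suffices. It is $p/s$ for $\theta\le0.29$ and $(\ln2)p/s$ for $\theta\ge0.32$. These are first-order results for worst-case loads. The decoder's constants are large, and we make no claim about its performance on a single laboratory plate. As in [1], the model has no limit of detection.

## 4. Conclusion

We have found the number of one-round pooled RT-PCR tests needed for arbitrary viral loads, and attained it in polynomial time. Masking limits the value of a test to about 1.62 bits however precise the machine is, and a second round removes this limit. For fixed $\kappa$ and $\theta<0.409$, the threshold is the value of an infinite linear program that we have not solved in closed form. It remains open whether equal weak loads are the worst case at every noise level.

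---

# Supplemental Material

## S1. Preliminaries

A *bin* is an interval $[e^k,e^{k+1})$ with $k\in\mathbb Z$. We write $\mathsf H$ for entropy, $h$ for binary entropy, $Y$ for the reading of a pool, and $N=\sum_vN_v$. Thus $X_\nu=V_1+\dots+V_N$, where the $V_i$ are i.i.d. with law $\nu/|\nu|$ and independent of $N$. Put $\Phi(\nu)=e^{|\nu|}I(\nu)$, so that
$$F_\rho(\lambda)=e^{-\lambda}\Phi(\lambda\rho)/|\rho|.\tag{1}$$

We use the inequalities of Efron–Stein, Harris, Pinsker and Le Cam in their standard forms. We also use Wu's inequality [17]. If $\boldsymbol N=(N_v)$ has independent Poisson coordinates with means $\rho(\{v\})$, $\psi=\psi(\boldsymbol N)\ge0$ is bounded, and $\psi_v=\psi(\boldsymbol N+\boldsymbol e_v)$, then
$$\mathbb E[\psi\ln\psi]-\mathbb E\psi\,\ln\mathbb E\psi\le\sum_v\rho(\{v\})\,\mathbb E\big[\psi_v\ln(\psi_v/\psi)-\psi_v+\psi\big].\tag{2}$$

The first lemma is a one-dimensional case of the entropic Kneser–Poulsen phenomenon [18]. We include a proof.

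**Lemma 1.** *For $k\ge0$, we have $\mathsf I(X_\nu;(X_\nu+k)e^{\kappa W})\le I(\nu)$. Hence $e^{-|\nu'|}I(\nu)\le I(\nu\mid\nu')\le I(\nu)$.*

*Proof.* When $k=0$ the reading reveals whether $X_\nu=0$, so it suffices to compare the two sides conditionally on $X_\nu>0$. Put $Z=\ln(X_\nu+k)$, and let $\varphi_k$ be the density of $Z'=Z+\kappa W$. Then $(\ln\varphi_k)'(Z')=(\mathbb E[Z\mid Z']-Z')/\kappa^2$. Since $dZ/dk=e^{-Z}$, integration by parts gives
$$\frac d{dk}\mathsf I(Z;Z')=-\mathbb E\big[e^{-Z}(\ln\varphi_k)'(Z')\big]=\kappa^{-2}\,\mathbb E\operatorname{Cov}(e^{-Z},Z\mid Z')\le0.$$
For the last claim, condition on $X_{\nu'}$, which vanishes with probability $e^{-|\nu'|}$. ∎

**Lemma 2.** *(a) We have*
$$0\le I(\nu+\rho\mid\nu')-I(\nu\mid\nu'+\rho)\le\min\Big\{I(\rho),\int D(v;\nu\mid\nu'+\rho)\,d\rho(v)\Big\}.$$
*(b) $D(v;\nu+\rho\mid\nu')\le D(v;\nu\mid\nu'+\rho)$.*

*(c) $I(\cdot)$ is subadditive and $\Phi$ is nondecreasing.*

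*Proof.* By the chain rule, the difference in (a) equals $\mathsf I(X_\rho;Y\mid X_{\nu'})$. Conditioning also on the independent variable $X_\nu$ increases it to $I(\rho\mid\nu+\nu')\le I(\rho)$. For the other bound, apply (2) to the density of $Y$ given $X_{\nu'}$ and the counts of $\rho$, taken with respect to $\delta_0$ plus Lebesgue measure. Then integrate over $y$ and average over $X_{\nu'}$.

Part (b) is data processing: forget $X_\rho$ in the observation $(X_{\nu'},X_\rho,Y)$. Part (c) follows from (a) with $\nu'=0$ and Lemma 1. ∎

**Lemma 3.** *Let $u=|\nu|>0$.*

*(a) If $u\le\Lambda$ and $\nu$ is supported on $K_1$ bins, then $I(\nu)\le K_2u^{3/4}$, where $K_2$ depends only on $K_1,\Lambda,\kappa$.*

*(b) If $u\le1$, then $\Phi(\nu)\ge u\ln(1/u)$. If also $\kappa\le1$ and every bin has mass at most $\eta$, then $\Phi(\nu)\ge u\ln\frac1{8\eta}$.*

*Proof.* (a) The vector of counts per bin has entropy at most $K_1H(u)$. Given a nonzero count vector, $\ln X_\nu$ lies in an interval of length one. So $I(\nu)\le K_1H(u)+\frac u2\ln(1+\kappa^{-2})$, which gives the claim.

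(b) By the chain rule, $I(\nu)\ge h(e^{-u})+ue^{-u}\,\mathsf I(X_\nu;Y\mid N=1)$. Also $h(e^{-u})\ge ue^{-u}\ln(1/u)$. Under the additional hypotheses, the density of $\ln V_1+\kappa W$ is at most $\frac\eta u\big(1+\frac2{\kappa\sqrt{2\pi}}\big)$. The entropy of $\kappa W$ is $\ln(\kappa\sqrt{2\pi e})$, so $\mathsf I(X_\nu;Y\mid N=1)\ge\ln\frac u{8\eta}$. ∎

The next lemma shows that one clipping level works at all scales.

**Lemma 4.** *Fix $\Lambda,M>0$, and consider all $v>0$ and all $\nu,\nu'$ with $|\nu|+|\nu'|\le\Lambda$.*

*(a) There are $r,\eta,B_0>0$ such that $\nu([ve^{-r},ve^r])\le\eta$ implies $D_{B_0}(v;\nu\mid\nu')\ge M$.*

*(b) For each $\varepsilon'>0$ there is $B\ge B_0$ such that $D_B\ge\min\{M,D-\varepsilon'\}$ for all such $v,\nu,\nu'$.*

*Proof.* (a) Write $Q=[ve^{-r},ve^r]$ and $\mathcal E=\{X_{\nu'}=0,\ |\ln(Y/v)|\le\kappa\}$. Then $P^v(\mathcal E)\ge e^{-\Lambda}/2$. If no $V_i$ with $i\le N$ lies in $Q$, and $N\le e^{r/2}$, then $X_\nu>ve^r$ or $X_\nu\le ve^{-r/2}$. Therefore
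$$P^0(\mathcal E)\le\eta+\Lambda e^{-r/2}+\mathbb P(\kappa|W|\ge r/2-\kappa).$$
Put $B_0=2e^\Lambda(M+1)$, and choose $r,\eta$ to make this bound at most $e^{-B_0}$. The function $g=B_0\mathbf 1_{\mathcal E}$ proves (a).

(b) By (a), we may assume $\nu(Q)>\eta$. For $v'\in Q$, replacing $v$ by $v'$ shifts the conditional mean of $\ln Y$ by at most $r$. Cauchy–Schwarz gives $P^v(\mathcal A)\le e^{r^2/(2\kappa^2)}P^{v'}(\mathcal A)^{1/2}$ for every event $\mathcal A$. Let $N_Q=\sum_{v'\in Q}N_{v'}$. Poisson size-biasing gives
$$\frac1{\nu(Q)}\int_QP^{v'}(\mathcal A)\,d\nu(v')=\frac{\mathbb E^0[N_Q\mathbf 1_{\mathcal A}]}{\nu(Q)}\le\sqrt{(1+1/\eta)P^0(\mathcal A)}.$$
Hence $P^v(\mathcal A)\le K_3P^0(\mathcal A)^{1/4}$ with a uniform constant $K_3$. The log-likelihood ratio exceeds $\tau$ with $P^0$-probability at most $e^{-\tau}$, and so with $P^v$-probability at most $K_3e^{-\tau/4}$. Clipping it gives $D_B\ge D-4K_3e^{-B/4}-e^{-B}$. ∎

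## S2. Proof of Proposition 1

Let $\Lambda$ be the largest point in the support of $\pi$, and let $\bar\lambda=\int\lambda\,d\pi$. Each sample lies in $d=(\bar\lambda+o(1))\ln p$ coupled pools. For $\nu\le\mu$, put
$$\mathcal I(\nu)=\int I\big(\lambda\nu\mid\lambda(\mu-\nu)\big)\,d\pi(\lambda).$$

Choose a profile of mass less than $c$ that satisfies $\mathscr C1$, and also $\mathscr C2$ if exact recovery is wanted. Scale it up slightly, and choose $J$ with $|\pi|+12/J<c$. By Lemma 1 there is a small $\varepsilon$, independent of $\mu$, such that
$$\mathcal I(\rho)\ge(1-\theta+4\varepsilon)|\rho|\quad\text{for all }\rho\le\mu.\tag{3}$$

Call an infected sample *clean* if it is the only infected sample in its bucket $b$ and $|\ln(v_b/x_i^*)|\le\ell^{-1/3}$. This fails with probability at most $1/\ell+\kappa^2\ell^{-1/3}$. So w.h.p. all but $o(s)$ infected samples are clean. We condition on such an outcome of the calibration.

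Step 2 needs only constant numerical accuracy. Discarding configurations with more than a large constant number of Poisson points changes $P^v$ and $P^0$ arbitrarily little in total variation. What remains are mixtures of $s^{O(1)}$ explicit laws. The functions $g_t$ and their values can thus be computed in polynomial time by one-dimensional quadrature. We take the computed $\Sigma(b)$ to be within $\varepsilon/2$ of both its true value and the value attained by the computed functions. All other operations clearly take polynomial time.

### S2.1 Bounding the number of undecoded buckets

**Lemma 5.** *For every $\delta>0$ there are $w$ and $B$, independent of $\mu$ and $p$, such that under (3) at most $\delta s/2$ buckets are active at the end of Step 2.*

*Proof.* Take $r,\eta,B_0$ from Lemma 4(a) with $M=2/\bar\lambda$, and require $B\ge B_0$. A bucket with $\Lambda\mu([v_be^{-r},v_be^r])\le\eta$ is eligible whenever it is active, so it is inactive after $L$ iterations.

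Among the loads of the other buckets, choose a maximal set with pairwise logarithmic distances above $2r$. It has at most $\Lambda/\eta$ elements. These other loads therefore occupy at most $K_1$ bins, where $K_1$ does not depend on $w$.

Each front moves at most $L$ times. So in one of the last $Lw$ iterations, at most $s/w$ buckets are eligible. Fix this iteration. Let $T$ be the set of active buckets, $\mu_T=s^{-1}\sum_{b\in T}\delta_{v_b}$ and $\alpha=|\mu_T|$.

If $b\in T$ is not eligible, every term $D_B$ in $\Sigma(b)$ is less than $2w/\min_\lambda(\lambda\pi_\lambda)$. By Lemma 4(b), choosing $B$ large in terms of $w$ ensures that
$$\frac1w\sum_{j=f(b)}^{f(b)+w-1}\mathcal D(v_b;\nu_j)\le1-\theta+3\varepsilon.\tag{4}$$

For $j=1,\dots,L$, define
$$\rho_j=\frac1{sw}\sum_{b\in T:\ f(b)\le j<f(b)+w}\delta_{v_b},\qquad\tilde\nu_j=\rho_1+\dots+\rho_j,$$
and put $\tilde\nu_0=0$. Then $\tilde\nu_L=\mu_T$ and $\nu_j\le\tilde\nu_j\le\mu$. Write $\rho_j=\rho_j'+\rho_j''$, where $\rho_j''$ collects the buckets that are eligible or have $f(b)=j$. Thus $\sum_j|\rho_j''|\le2/w$.

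Add $\rho_j'$ first and $\rho_j''$ second. Lemmas 2(a) and 3(a) give
$$\mathcal I(\tilde\nu_j)-\mathcal I(\tilde\nu_{j-1})\le\int\mathcal D(v;\tilde\nu_{j-1})\,d\rho_j'(v)+K_4|\rho_j''|^{3/4},$$
with $K_4$ independent of $w$. By Lemma 2(b), replacing $\tilde\nu_{j-1}$ by $\nu_{j-1}$ can only increase the integral. Sum over $j$, and use (3), (4) and Hölder's inequality:
$$(1-\theta+4\varepsilon)\alpha\le\mathcal I(\mu_T)\le(1-\theta+3\varepsilon)\alpha+K_4L^{1/4}(2/w)^{3/4}.$$
Hence $\alpha\le2K_4J^{1/4}/(\varepsilon\sqrt w)$, which is at most $\delta/2$ for large $w$. ∎

### S2.2 Bounding the number of wrong decisions

**Lemma 6.** *Suppose that at most $s$ buckets are positive, all but $o(s)$ infected samples are clean, and (3) holds. With $w,B$ as in Lemma 5, Steps 1 and 2 give $|\hat S\triangle S^*|\le\delta s$ w.h.p.*

*Proof.* Let $i_b$ be the first infected sample in a positive bucket $b$, and call a decision *wrong* if $\hat\imath_b\ne i_b$. Every bucket that ends inactive has been decoded. By Lemma 5, it suffices to show that the expected number of wrong decisions is $o(s)$.

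W.h.p. the seed contains at most $2s/J$ infected samples. Each healthy seed sample then avoids all negative seed pools with probability at most $p^{-2}$. So Step 1 is correct w.h.p. We proceed by induction over the constant number of iterations of Step 2.

*Ideal readings.* Let $\tilde y_t$ be readings of the coupled pools for the signal $\sum_bv_b\boldsymbol e_{i_b}$. If all infected samples in pool $t$ are clean, the conditional laws of $y_t$ and $\tilde y_t$ are within total variation $\ell^{-1/3}/\kappa$. We can therefore couple the readings so that they differ in $o(s\ln p)$ pools in expectation.

Fix an iteration. Define $k_t$ like $\hat k_t$, with $i_{b'}$ in place of $\hat\imath_{b'}$. Call $t$ *bad* if $(\hat k_t,y_t)\ne(k_t,\tilde y_t)$. A wrong decision affects at most $2d$ pools. By induction, the expected number of bad pools is $o(s\ln p)$.

For a bucket $b$ decoded in this iteration, put
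$$U_b=\sum_{t\ni i_b}g_t(\hat k_t,y_t)-\sum_{\mathcal L}\frac1{|\mathcal L|}\sum_{t\in\mathcal L}\big(e^{g_t(\hat k_t,y_t)}-1\big),$$
where $\mathcal L$ runs over the $d$ coupled layers joined by the samples of $b$. Define $\tilde U_b$ in the same way from $(k_t,\tilde y_t)$. Let $n_t$ count the samples $i_{b'}$ in pool $t$. Since $|g_t|\le B$ and layers have $\Theta(s)$ pools,
$$\sum_b|U_b-\tilde U_b|=O\Big(\sum_{t\text{ bad}}(n_t+1)\Big).\tag{5}$$
We have $\mathbb En_t^2=O(1)$. By Cauchy–Schwarz, (5) has expectation $o(s\ln p)$.

*The infected sample scores highly.* Condition on $z(b)=f(b)$. The fronts do not depend on the positions, so the other positions remain independent and uniform. Take a pool in a $\lambda$-layer of block $j$. For each of the $w$ positions feeding this block, another sample $i_{b'}$ has that position and enters the pool with probability
$$\frac1{Lm_\lambda}=\frac\lambda{sw}\big(1+O(1/s)\big).$$
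Its bucket is still undecoded exactly when $f(b')\le z(b')\le L-w$.

By Le Cam's inequality, the law of $(k_t,\tilde y_t)$ is within total variation $O(1/s)$ of $P^0$ for the pair $(\lambda\nu_j,\lambda(\mu-\nu_j))$. For the pool chosen by $i_b$, the same holds with $P^{v_b}$. Eligibility therefore gives
$$\mathbb E\tilde U_b\ge(1-\theta+\tfrac32\varepsilon-o(1))\ln p.$$

Given all positions, the layers contribute independent bounded terms, so the conditional variance of $\tilde U_b$ is $O(d)$. Changing one other position changes the conditional mean by $O(d/s)$. By Efron–Stein, $\operatorname{Var}\tilde U_b=O(d+d^2/s)$. Chebyshev's inequality and (5) now show that the expected number of buckets with $U_b<(1-\theta+\varepsilon)\ln p$ is $o(s)$.

*Healthy samples rarely win.* The coupled pools chosen by a healthy $i\in b$ affect neither the readings nor any earlier decision. Condition on everything else. The exponential of the score of $i$ has mean
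$$\prod_{\mathcal L}\frac1{|\mathcal L|}\sum_{t\in\mathcal L}e^{g_t}\le\exp\Big(\sum_{\mathcal L}\frac1{|\mathcal L|}\sum_{t\in\mathcal L}(e^{g_t}-1)\Big).$$
By Markov's inequality, $i$ ties or beats $i_b$ with probability at most $e^{-U_b}$. Buckets with $U_b\ge(1-\theta+\varepsilon)\ln p$ thus contribute at most $p\cdot p^{-(1-\theta+\varepsilon)}=o(s)$ wrong decisions in expectation. This completes the induction. ∎

Lemma 6 proves the claim about almost exact recovery.

### S2.3 Removing the remaining errors

For exact recovery we have arranged that $\int G\,d\pi>\theta$. We now choose $\beta$ and $\delta$ independently of $w$, so that Lemma 5 can be applied afterwards.

Call a coupled pool *private* for an infected sample if that sample is its only infected member. W.h.p. every block receives at most $(1+o(1))s/J$ infected samples. Given such positions, an infected sample gets a private pool in each of its $\lambda$-layers independently, with probability at least $e^{-\lambda}-o(1)$. For $0<\zeta<1$, the probability that it gets fewer than $\beta\ln p$ private pools is at most
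$$\zeta^{-\beta\ln p}\prod_\lambda\big(1-e^{-\lambda}+\zeta+o(1)\big)^{(\lambda\pi_\lambda+o(1))\ln p}.$$
Choosing $\zeta$ and then $\beta$ small makes this $o(1/s)$. So w.h.p. every infected sample has at least $\beta\ln p$ private pools.

Next take a set of $k\le2\delta s$ samples, and reveal their $kd$ choices of coupled pools one at a time. A choice is a *repeat* if its pool was chosen earlier. Each choice is a repeat with conditional probability at most $2\delta J\Lambda$. For small $\delta$, the probability of at least $\frac\beta{16}k\ln p$ repeats is at most
$$2^{kd}(2\delta J\Lambda)^{(\beta/16)k\ln p}\le p^{-2k}.$$
By a union bound, w.h.p. no nonempty set of this size has that many repeats.

Let $E$ and $E'$ be the sets of misclassified samples before and after one pass of Step 3, with $|E|\le\delta s$. Every $i\in E'$ shares at least $\frac\beta2\ln p$ pools with $E\setminus\{i\}$. Indeed, if $i$ is infected, that many of its private pools contain a false positive. If $i$ is healthy, each pool counted for it contains a false negative. In particular, $E'$ is empty if $E$ is.

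Suppose that $|E'|\ge|E|/2>0$. Add $\lceil|E|/2\rceil$ members of $E'$ to $E$. The resulting set has at most $2|E|$ members, and at least $\frac\beta4|E|\ln p$ of their choices lie in pools shared within the set. At least half of these choices are repeats, a contradiction. So each pass halves the number of errors, and Step 3 ends with $\hat S=S^*$.

On this event, $\hat x_i$ is the geometric mean of the readings of the private pools of $i$. Given the matrix, that geometric mean equals $x_i^*e^{\xi_i}$, where $\xi_i$ is a centered Gaussian of variance at most $\kappa^2/(\beta\ln p)$. Markov's inequality applied to $\sum_i(x_i^*)^2(e^{\xi_i}-1)^2$ gives the $\ell_2$ bound. ∎

## S3. Proof of Proposition 2

### S3.1 A finite list of priors

**Lemma 7.** *Let $0<c<c^*(\theta,\kappa)$. For every sufficiently small $\varepsilon>0$ there is a finite set $\mathcal R$ of measures such that every profile with $|\pi|\le c$ satisfies at least one of the following:*

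*(i) $\int G\,d\pi\le(1-4\varepsilon)\theta$;*

*(ii) $\int e^{-\varepsilon\lambda}F_\rho(\lambda)\,d\pi\le(1-4\varepsilon)(1-\theta)$ for some $\rho\in\mathcal R$.*

*If $c<(1-\theta)/C(\kappa)$, one can ensure (ii).*

*Proof.* By (1) and Lemma 2(c), $e^\lambda F_\rho(\lambda)$ is nondecreasing. Splitting $\lambda\rho$ into $\lceil\lambda\rceil$ equal parts also gives
$$F_\rho(\lambda)\le e\lceil\lambda\rceil F_\rho(1).\tag{6}$$
Fix $c'\in(c,c^*)$, and let $c'+2\varepsilon<c^*$. Choose an integer $\Lambda$ beyond which both $G(\lambda)$ and $e\lceil\lambda\rceil e^{-\varepsilon\lambda}/\varepsilon$ are at most $\varepsilon/c'$. Choose a finite grid in $(0,\Lambda]$ containing $1$ and $\Lambda$. Make it so fine that rounding up changes $G$ by at most $\varepsilon/c'$, and changes $e^\lambda$ by a factor of at most $1+\varepsilon$.

Given $\pi$, put $\pi'=(c'/c)\pi$. Delete its mass beyond $\Lambda$ and move the rest up to the grid. Round each mass up to a multiple of $\varepsilon$ divided by the number of grid points, and add $\varepsilon\delta_1$. The result $\hat\pi$ belongs to a fixed finite set. Since $|\hat\pi|<c^*$, it violates $\mathscr C1$ or $\mathscr C2$.

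If it violates $\mathscr C2$, then $\int G\,d\pi'\le\theta+\varepsilon$. Otherwise, put into $\mathcal R$ one measure $\rho=\rho(\hat\pi)$ with $\int F_\rho\,d\hat\pi<1-\theta$. Then $F_\rho(1)\le1/\varepsilon$, and (6) gives
$$\int e^{-\varepsilon\lambda}F_\rho\,d\pi'\le(1+\varepsilon)(1-\theta)+\varepsilon.$$
Multiplying by $c/c'$ yields (i) or (ii) when $\varepsilon$ is small. For the last claim, repeat the argument with $\mathscr C1$ alone. ∎

Put $q=(1-\varepsilon)s/p$. For each $\rho\in\mathcal R\cup\{\varepsilon\delta_1\}$, with $\alpha=|\rho|$, define a prior by
$$x_i^*=x_i'+p^3x_i'',\qquad x_i'\sim X_{q\rho},\qquad x_i''\sim\mathrm{Poisson}\big(q(1-\alpha+\varepsilon)\big),$$
with all variables independent. Then $\mathbb E|S^*|\le(1-\varepsilon^2)s$, so $|S^*|\le s$ w.h.p.

Fix a matrix with $n\le cs\ln p$, and reveal $\boldsymbol x''$ to the decoder. Call pool $t$ *masked* if $(\boldsymbol{Ax}'')_t>0$. Removing the contribution of $\boldsymbol x'$ from all masked pools changes the joint law by at most $n\,\mathbb E\|\boldsymbol x'\|_1/(\kappa p^3)=o(1)$ in total variation. The decoder can then simulate the masked readings, so we discard them. W.h.p. all pools with more than $(p/s)\ln^2p$ samples are masked, and we delete these pools altogether.

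Call a sample *light* if it lies in at most $\ln^4p$ of the remaining pools. By double counting, only $O(p/\ln p)$ samples are not light. We reveal their loads. Let $\lambda_t$ be $q$ times the number of light samples in pool $t$, and apply Lemma 7 to
$$\pi=\frac1{s\ln p}\sum_{t:\ \lambda_t>0}\delta_{\lambda_t}.$$

### S3.2 Case (i): some infections are masked everywhere

Use the prior with $\rho=\varepsilon\delta_1$, for which $x_i''$ has mean $q$. Let $\mathcal V$ be the set of light samples that are not the only light member of any pool. Since $n=o(p)$, we have $|\mathcal V|=(1-o(1))p$. Call $i\in\mathcal V$ *disguised* if each of its pools contains another light sample $i'$ with $x_{i'}''>0$. Let $Z$ be the number of disguised samples.

For $\lambda\ge2q$, concavity of $1-e^{-\lambda}$ gives
$$-\lambda\ln(1-e^{-(\lambda-q)})\le G(\lambda)+\lambda\ln\frac\lambda{\lambda-q}\le G(\lambda)+2q.$$
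Harris's inequality and the inequality of arithmetic and geometric means now give, for large $p$,
$$\mathbb EZ\ge\sum_{i\in\mathcal V}\prod_{t\ni i}(1-e^{-(\lambda_t-q)})\ge|\mathcal V|\exp\Big(-\frac1{q|\mathcal V|}\sum_{t:\ \lambda_t\ge2q}(G(\lambda_t)+2q)\Big)\ge p^{1-\theta+2\varepsilon\theta}.$$

Let $Z^{(i')}$ be the value of $Z$ after setting $x_{i'}''=0$. The bounds on pool sizes and degrees give $0\le Z-Z^{(i')}\le(p/s)\ln^6p$. A disguised sample has at most one indispensable $i'$ in each of its pools, so $\sum_{i'}(Z-Z^{(i')})\le Z\ln^4p$. By Efron–Stein,
$$\operatorname{Var}Z\le(p/s)(\ln p)^{10}\,\mathbb EZ=o\big((\mathbb EZ)^2\big).$$

The expected number of disguised samples with $x_i''>0$ is at most $q\,\mathbb EZ$. So w.h.p. at least $\mathbb EZ/3$ disguised samples have $x_i''=0$. Given everything the decoder sees, these samples are infected independently, each with probability $1-e^{-\varepsilon q}$. All of them are classified correctly with probability at most $e^{-\varepsilon q\mathbb EZ/3}=o(1)$.

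### S3.3 Case (ii): the unmasked pools carry too little information

Use the prior with the measure $\rho$ from (ii), and condition on $x_i',x_i''$ for the samples that are not light. In an unmasked pool $t$ they contribute a known offset. The light samples contribute a load $X_t$ distributed as $X_{\lambda_t\rho}$.

Let $\varphi_t(y\mid X_t)$ be the density of the reading of an unmasked pool, and let $\varphi_t(y)$ be its average over $X_t$. Put
$$\iota_t=\mathbf 1\{t\text{ unmasked}\}\,\ln\frac{\varphi_t(y_t\mid X_t)}{\varphi_t(y_t)}.$$
Masking is independent of $\boldsymbol x'$. By Lemma 1, $\mathbb E\iota_t\le\alpha e^{-\varepsilon\lambda_t}F_\rho(\lambda_t)$ when $\lambda_t>0$, and $\iota_t=0$ otherwise. Hence
$$\mathbb E\sum_t\iota_t\le(1-4\varepsilon)\alpha(1-\theta)s\ln p.$$

We next bound the variance. As for any information density, $\mathbb P(\iota_t\le-\tau)\le e^{-\tau}$. Also, $X_t$ is determined by a bounded number of Poisson counts $N_v$ with means at most $\ln^2p$. Writing $P_v$ for their mass functions, we have $\iota_t\le\sum_v\ln(1/P_v(N_v))$, and
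$$\mathbb P\big(\ln(1/P_v(N_v))>N_v+\tau\big)\le\sum_{k\ge0}e^{-k-\tau}\le2e^{-\tau}.$$
Thus $\mathbb E\iota_t^2=O(\ln^4p)$.

Each underlying independent variable affects at most $\ln^4p$ of the terms $\iota_t$. Expand the sum in martingale differences and apply Cauchy–Schwarz to each difference. This gives
$$\operatorname{Var}\sum_t\iota_t\le\ln^4p\sum_t\operatorname{Var}\iota_t=o(s^2).$$
So w.h.p. $\sum_t\iota_t\le\tau_0:=(1-3\varepsilon)\alpha(1-\theta)s\ln p$.

Let $T$ be the set of light samples with $x_i'>0$. W.h.p. $|T|=(1-\varepsilon+o(1))\alpha s$. Fix $0<\delta<\varepsilon\min_{\rho\in\mathcal R}|\rho|$. Outside an event of probability $o(1)$, the inequality $|\hat S\triangle S^*|\le\delta s$ implies the event
$$\mathcal E=\big\{|\hat S|\le2s,\ \ |\hat S\cap T|\ge(1-2\varepsilon)\alpha s\big\}.$$
Let $\mathbb Q$ be the law under which the unmasked readings are drawn independently from the densities $\varphi_t(y)$. Under $\mathbb Q$, the sets $\hat S$ and $T$ are independent, so $\mathbb Q(\mathcal E)\le2^{2s}q^{(1-2\varepsilon)\alpha s}$. Since $d\mathbb P/d\mathbb Q=\exp\sum_t\iota_t$,
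$$\mathbb P(\mathcal E)\le o(1)+e^{\tau_0}\mathbb Q(\mathcal E)=o(1).$$
All estimates in both cases are uniform over matrices. ∎

## S4. Proof of Proposition 3

### S4.1 The ceiling

Put $\phi(u)=e^uH(u)/u$. Then
$$\phi(u)=e^u(1-\ln u)+\sum_{k\ge2}\frac{\ln k!}{k!}u^{k-1}.$$
The first term has second derivative $e^u\big((1-1/u)^2-\ln u\big)$, so $\phi$ is strictly convex on $(0,1]$. At $u=0.45$, the derivative of the first term exceeds $-0.67$, and the terms $k=2,3,4$ contribute more than $0.69$ to $\phi'$. Hence the minimizer satisfies $u^*<0.45<\frac23\ln2$ and $\phi'(u^*)=0$.

For $\rho=\alpha\delta_1$ we have $I(\lambda\rho)\le H(\alpha\lambda)$, so
$$F_\rho(\lambda)\le\bar F_\alpha(\lambda):=\alpha^{-1}e^{-(1-\alpha)\lambda}H(\alpha\lambda)=\lambda e^{-\lambda}\phi(\alpha\lambda).$$
We claim that $G$, and $\bar F_\alpha$ for $\alpha\le2/3$, are concave functions of $x=e^{-\lambda}$.

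The function $G=\ln x\,\ln(1-x)$ has second derivative
$$-\frac{\ln(1-x)}{x^2}-\frac2{x(1-x)}-\frac{\ln x}{(1-x)^2}.$$
This is nonpositive because $-\ln x\le(1-x)/x$ and $-\ln(1-x)\le x/(1-x)$. By symmetry, $G$ is largest at $\lambda=\ln2$.

The second derivative of $\bar F_\alpha$ in $x$ has the sign of
$$\alpha H''(u)+(2\alpha-1)H'(u)-(1-\alpha)H(u),\qquad u=\alpha\lambda.\tag{7}$$
For $N$ Poisson with mean $u$, differentiation gives
$$H'(u)=\mathbb E\ln\frac{N+1}u\le\ln(1+1/u),\qquad H''(u)=-\frac1u+\mathbb E\ln\frac{N+2}{N+1}\le-\frac{e^{-u}}u.$$
So $H$ is concave and, being nonnegative, nondecreasing. For fixed $u$, (7) is affine in $\alpha$ and negative at $\alpha=0$. At $\alpha=2/3$ it equals $(2H''+H'-H)/3$. This is negative for $u\ge1$, since $H'\le H/u$. It is negative for $u\le1$, since $uH'\le\ln2<2/e\le-2uH''$. The claim follows.

Given a profile of mass $c$, define $\lambda_0$ by $ce^{-\lambda_0}=\int e^{-\lambda}d\pi$. Put $\lambda_1=\max\{\lambda_0,\ln2\}$ and $\alpha=u^*/\lambda_1<2/3$. If $\lambda_0<\ln2$, then $\bar F_\alpha'(\ln2)=\Gamma(1-\ln2)/2>0$, and concavity in $x$ gives $\bar F_\alpha(\lambda_0)\le\bar F_\alpha(\lambda_1)$. In all cases, Jensen's inequality yields
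$$\int F_{\alpha\delta_1}\,d\pi\le c\,\Gamma\lambda_1e^{-\lambda_1},\qquad\int G\,d\pi\le c\,G(\lambda_1).$$
Both right sides decrease for $\lambda_1\ge1$. Hence $C(\kappa)\le\Gamma/e$ and $c^*\ge c_0$.

### S4.2 Attaining the ceiling as $\kappa\to0$

It suffices to prove that
$$\liminf_{\kappa\to0}\ \inf_{0<|\nu|\le1}\Phi(\nu)/|\nu|\ge\Gamma.\tag{8}$$
Indeed, (1) then gives $F_\rho(\lambda)\ge(\Gamma-o(1))\lambda e^{-\lambda}$ uniformly in $\rho$ for $\lambda\le1$. Profiles with one atom then give both limits.

Suppose that $\kappa_m\to0$ and $\Phi(\nu_m)\le(\Gamma-2\varepsilon)|\nu_m|$, with $0<|\nu_m|\le1$. By Lemma 3(b), $|\nu_m|\ge e^{-\Gamma}$. By the same lemma and the monotonicity of $\Phi$, the bins of mass at most $\eta$ have total mass at most $\Gamma/\ln\frac1{8\eta}$. Delete them. For a small fixed $\eta$, we still have $\Phi(\nu_m)\le(\Gamma-\varepsilon)|\nu_m|$, and $\nu_m$ is nonzero and occupies at most $1/\eta$ bins.

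Pass to a subsequence along which these bins form $k$ clusters of bounded logarithmic diameter, whose mutual logarithmic distances tend to infinity. List the clusters by decreasing load. We may assume that their masses converge to $a_1,\dots,a_k>0$, with sum $u$.

Let $Z$ record the first cluster that contains a Poisson point and the number of points in it, or else that there are no points. Realize the points of each cluster as an initial segment of an i.i.d. sequence, and reveal these sequences. They are independent of $Z$, so $I(\nu_m)\ge\mathsf I(Z;Y,\text{sequences})$.

The reading equals $1+o_P(1)$ times the partial sum specified by $Z$. The counts are tight and the clusters drift apart, so the scale of $Y$ identifies the cluster with probability tending to one. Consecutive partial sums differ by at least a fixed fraction of the largest load in the cluster. So the nearest partial sum identifies the count with probability tending to one. Lower semicontinuity of mutual information now bounds $\liminf I(\nu_m)$ below by the entropy of the limiting law of $Z$:
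$$\liminf I(\nu_m)\ge\sum_je^{-(a_1+\dots+a_{j-1})}H(a_j)\ge e^{-u}\sum_je^{a_j}H(a_j)\ge\Gamma ue^{-u}.$$
This contradiction proves (8).

### S4.3 Comparison with binary tests

Let $u=|\nu|\le\ln2$. We have
$$\frac{\Phi(\nu)}u=\frac{e^uh(e^{-u})}u+\frac{e^u-1}u\,\mathsf I(X_\nu;Y\mid N>0).$$
The function $x\ln x-(1-x)\ln(1-x)$ is strictly concave on $[1/2,1]$ and vanishes at both ends. So the first term above is at least $2$, with equality only at $u=\ln2$. It tends to infinity as $u\to0$. By (1), $F_\rho(\ln2)\ge\ln2$, and the profile $c_{\rm bin}\delta_{\ln2}$ shows that $c^*\le c_{\rm bin}$.

To get $C(\kappa)>\ln2$, it remains to bound the second term away from zero for $1/2\le u\le\ln2$. Let $Y_1$ and $Y_2$ be independent readings of $V_3$ and $V_1+V_2$. Let $\Psi$ be the distribution function of $\mathcal N(0,2\kappa^2)$. Then
$$\mathbb P(Y_2>Y_1)-\frac12=\mathbb E\Big[\Psi\Big(\ln\frac{V_1+V_2}{V_3}\Big)-\Psi\Big(\ln\frac{V_1}{V_3}\Big)\Big]\ge\frac{\Psi(\ln2)-1/2}6.$$
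For the last step, note that $V_1\le V_3\le V_2$ has probability at least $1/6$. On this event, the two arguments bound an interval of length at least $\ln2$ that contains $0$.

The laws of $Y$ given $N=1$ and given $N=2$ are thus separated in total variation, uniformly in $\nu$. Pinsker's inequality gives the required bound. ∎

## S5. Proof of Proposition 4

**Lemma 8.** *There is an absolute constant $K_0>0$ with the following property. If $|\mu|\le1$, $\mu$ is supported on $[v_0,Rv_0]$, and $\lambda=1/(\kappa R)\ge1$, then*
$$I\big(\lambda\rho\mid\lambda(\mu-\rho)\big)\ge|\rho|\big(\tfrac12\ln\lambda-K_0\big)\quad\text{for all }\rho\le\mu.$$

*Proof.* Rescale so that $v_0=1$, and note that $\kappa\le1$. Let $X=V_1+\dots+V_N$ and $X'$ be the unknown and known loads. Put $u=\lambda|\rho|$, and write $I$ for the left side.

Given $X'$ and the whole sequence $(V_i)$, let $\hat N$ index the partial sum nearest to $Y-X'$. Since $V_i\ge1$,
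$$\mathbb E|\hat N-N|\le2\,\mathbb E|Y-X-X'|\le2\lambda R\,\mathbb E|e^{\kappa W}-1|=O(1).$$
Hence $\mathsf H(N-\hat N)\le K_5$, an absolute constant. Poisson probabilities are at most $u^{-1/2}$, so
$$I\ge H(u)-K_5\ge\tfrac12\ln u-K_5.$$
The function $(\frac12\ln u-K_5)/u$ decreases for $u\ge u_0:=e^{2K_5+1}$. This proves the claim for $u_0\le u\le\lambda$.

Now let $u<u_0$. By Markov's inequality, $X'\le2/\kappa$ with probability at least $1/2$. For such $X'$, the event $Y>X'$ has probability at most $1/2$ given $N=0$. Given $N>0$, it has probability at least $\mathbb P(W>-1/3)$, because $\ln(1+\kappa/2)\ge\kappa/3$. Pinsker's inequality gives
$$I\ge c_1\mathbb P(N=0)\mathbb P(N>0)\ge c_2u=c_2\lambda|\rho|,$$
with absolute constants $c_1,c_2>0$. Finally, $c_2\lambda\ge\frac12\ln\lambda-K_0$ for a large enough $K_0$. ∎

Take $K=K_0+2$.

For (a), clip the nominal loads to $[v_0,Rv_0]$. Clean samples remain clean. By Lemma 8, condition (3) holds for the profile with one atom at $\lambda=1/(\kappa R)$ and mass $(1-\theta+4\varepsilon)/(\frac12\ln\lambda-K_0)$. Apply Lemma 6 with $\varepsilon$ small and $J$ large.

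For (b), test only the calibration pools in the first round. Call a bin *popular* if it contains at least $\eta s$ nominal loads. There are at most $1/\eta$ popular bins. In the second round, build separate coupled and seed pools for the buckets of each popular bin. Use the profile from (a) with $R=e$, and replace $s$ by the number of these buckets. By Lemma 6, almost exact recovery in all popular bins costs at most
$$\Big(\frac{1-\theta+4\varepsilon}{\frac12\ln\frac1{e\kappa}-K_0}+\frac{12}J\Big)s\ln p$$
tests.

Treat the remaining positive buckets together, with $\lambda=1$. Their measure $\mu$ gives mass at most $\eta$ to each bin. By Lemmas 1 and 3(b),
$$I(\rho\mid\mu-\rho)\ge e^{-1}\Phi(\rho)\ge e^{-1}|\rho|\ln\frac1{8\eta}\qquad(\rho\le\mu).$$
So Lemma 6 applies with at most $\big(2e/\ln\frac1{8\eta}+12/J\big)s\ln p$ further tests. Taking $\eta$ and $\varepsilon$ small and $J$ large proves (b). ∎

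## References

[1] R. Das, A. J. Ninan, A. Bhaskar, A. Rajwade, Performance bounds for LASSO under multiplicative lognormal noise: Applications to pooled RT-PCR testing, arXiv:2305.17429.

[2] S. Ghosh et al., A compressed sensing approach to pooled RT-PCR testing for COVID-19 detection, IEEE Open J. Signal Process. 2 (2021) 248–264.

[3] R. Dorfman, The detection of defective members of large populations, Ann. Math. Statist. 14 (1943) 436–440.

[4] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick, Optimal group testing, arXiv:1911.02287.

[5] M. Sheikh, D. Saad, Viral load inference in non-adaptive pooled testing, arXiv:2403.09130.

[6] A. Heidarzadeh, K. R. Narayanan, Two-stage adaptive pooling with RT-qPCR for COVID-19 screening, arXiv:2007.02695.

[7] R. Gabrys et al., AC-DC: Amplification curve diagnostics for Covid-19 group testing, arXiv:2011.05223.

[8] A. Nambiar et al., Semi-quantitative group testing for efficient and accurate qPCR screening of pathogens with a wide range of loads, arXiv:2307.16352.

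[9] H.-P. Wang, R. Gabrys, A. Vardy, Tropical group testing, arXiv:2201.05440.

[10] V. Paligadu, O. Johnson, M. Aldridge, Small error algorithms for tropical group testing, arXiv:2309.07264.

[11] A. Coja-Oghlan et al., Noisy group testing via spatial coupling, arXiv:2402.02895.

[12] A. Coja-Oghlan et al., Algorithms for threshold group testing, arXiv:2606.27127.

[13] J. Scarlett, V. Cevher, Limits on support recovery with probabilistic models: An information-theoretic framework, arXiv:1501.07440.

[14] A. Yedla, P. S. Nguyen, H. D. Pfister, K. R. Narayanan, Universal codes for the Gaussian MAC via spatial coupling, Allerton Conference, 2011.

[15] A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister, A simple proof of threshold saturation for coupled vector recursions, IEEE Information Theory Workshop, 2012.

[16] M. Aldridge, Individual testing is optimal for nonadaptive group testing in the linear regime, IEEE Trans. Inf. Theory 65 (2019) 2058–2061.

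[17] L. Wu, A new modified logarithmic Sobolev inequality for Poisson point processes and several applications, Probab. Theory Related Fields 118 (2000) 427–438.

[18] G. Aishwarya, I. Alam, D. Li, S. Myroshnychenko, O. Zatarain-Vera, Entropic exercises around the Kneser–Poulsen conjecture, Mathematika 69 (2023).
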